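# Tight Mistake Bounds for Byzantine Agreement with Feedback and Any Number of Faults

Claude

*Autonomous unpublished manuscript*

## Abstract

In Accurate Byzantine Agreement, $n$ synchronous processes repeatedly decide on a binary value and are then told the correct one. If some non-faulty process proposes an incorrect value at most $b$ times, the system is known to need only $O(b+\log n)$ mistakes, provided that fewer than $n/3$ processes are faulty. In this paper, we determine the optimal number of mistakes, without signatures, for every fault bound $f<n$. An iteration counts as a mistake if even one non-faulty process decides incorrectly, so every violation of agreement is counted. The answer is
$$\Theta(b+\log n+\kappa),\qquad \kappa=\frac{n}{\max(1,\,n-2f)}.$$
Thus the known bound holds for any fixed fraction of faults below one half, and a Byzantine majority costs only an additive $\Theta(n)$. Our algorithm is deterministic, sends one real number per message and uses $O(\kappa)$ rounds per iteration. We also show that $\Theta(\log\kappa/\log\log\kappa)$ rounds per iteration are necessary and sufficient to make $O(b)$ mistakes plus a term depending only on $n$. The algorithm for this second result has additive term $O(n^2)$ and uses exponential computation and message size. Both lower bounds apply to randomized algorithms against computationally unbounded faulty processes.

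**Keywords:** Byzantine Agreement, Dishonest Majority, Multiplicative Update, Mistake Bounds, Round Complexity

## 1 Introduction

Many distributed systems take the same kind of decision again and again, and learn afterwards what they should have done. Replicated controllers, for example, find out whether an alarm was real. Garg, Bridgman and Balasubramanian [GBB11] modelled this as Accurate Byzantine Agreement (ABA). Suppose that $n\ge 3f+1$ and that some non-faulty process proposes incorrectly at most $b$ times. Their algorithm then makes at most $2(1+\epsilon)b+(2/\epsilon)\log n$ mistakes. It runs Byzantine Agreement (BA) on every proposal, and so inherits the one-third limit of [PSL80]. The authors go beyond this limit only when the initial weights already favor the non-faulty processes, and they note that the mistake bound is then lost. They leave lower bounds open. How many faults can a system tolerate when it receives feedback, and what do these faults cost?

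When $n\le 3f$, a deterministic algorithm that learns from the feedback must sometimes violate agreement (Section 7). We therefore call an iteration a *mistake* if any non-faulty process decides incorrectly. In every other iteration, the non-faulty processes agree and their decision is correct. For algorithms that always agree, this is the measure used in [GBB11].

A single process can protect itself by running weighted majority [LW94] on the proposals it receives. However, the faulty processes can mislead different processes in different iterations. Even with a final majority vote, this approach gives only $O(\kappa(b+\log n))$ mistakes, where $\kappa=n/\max(1,n-2f)$. We show that $\kappa$ can be made additive. Our algorithms use the feedback to make the errors of different processes fall in the same iterations.

With signatures, broadcast is possible for all $f<n$ [DS83], and the bound of [GBB11] carries over directly. Without them, even weak agreement is impossible for $3\le n\le 3f$ [Lam83, FLM86]. Recent work supplies the processes with predictions of who is faulty. Good predictions save rounds [BDEG25] or raise the resilience above one third, in the latter case at the price of lower resilience when the predictions are wrong [DMM+26]. We assume no such predictions. Repetition has been used to amortize the communication of BA [CDG+25], and Christiano [Chr16] studies a collaborative expert algorithm that tolerates dishonest users. To our knowledge, none of these works bounds the number of iterations in which some non-faulty process errs.

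We build on several known techniques. The idea that exchanging forecasts either improves them or brings them together comes from work on Aumann's agreement theorem [Aar05, CGGR24], which assumes cooperating parties; see also [KRR25]. Our first weight update is a second-order rule in the style of [CMS07, GSE14]. Our lower bounds use the covering method of [FLM86], and the bound on rounds adapts the cluster trees of Kuhn, Moscibroda and Wattenhofer [KMW16, CL21]. Our fast algorithm adapts the vertex cover algorithm of Bar-Yehuda, Censor-Hillel and Schwartzman [BCS17]. Our contributions, all in the synchronous model without signatures, are as follows:

- *Optimal Number of Mistakes:* For every $f<n$, the deterministic Cascade algorithm makes at most $(2+O(\epsilon))b+O_\epsilon(\log n+\kappa)$ mistakes. Every algorithm, even a randomized one, can be forced to make $\Omega(b+\log n+\kappa)$.
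- *Optimal Number of Rounds:* With $r$ rounds per iteration, the coefficient of $b$ is $\Omega(\kappa^{1/r}/r)$. The Stake algorithm makes $O(b+n^2)$ mistakes with $O(\log\kappa/\log\log\kappa)$ rounds, which is optimal for a constant coefficient. It uses exponential computation and message size.
- *Agreement:* For $n\ge5$ and $f\ge 2\lceil n/5\rceil$, a deterministic algorithm with a finite mistake bound can be forced to violate agreement $\Omega(b)$ times. An unpredictable common coin reduces the expected number of violations to $O(\epsilon b)+O_\epsilon(\log n+\kappa)$ for every $f<n$.

## 2 Model and Definitions

There are $n\ge2$ processes $P_1,\dots,P_n$ in a complete, reliable, synchronous network. A receiver knows the sender of each message, but there are no signatures and no other trusted setup. At most $f<n$ processes are Byzantine, and $f$ is known. The faulty processes may collude and are computationally unbounded. We write $H$ for the set of non-faulty processes. Our algorithms store and send real numbers, and we treat arithmetic as exact.

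In iteration $t$, every non-faulty process is given a *proposal* in $\{0,1\}$. The processes communicate for a predetermined finite number of rounds, and each decides on a value. All of them are then told the correct value $y(t)\in\{0,1\}$. A process is *inaccurate* in the iteration if its proposal differs from $y(t)$. We assume that some non-faulty process is inaccurate at most $b$ times. Our algorithms know neither $b$ nor the number of iterations.

**Definition 1** *(Mistakes and Ratio) An iteration is a mistake if at least one non-faulty process decides $1-y(t)$. An algorithm has ratio $C$ if there is a number $A=A(n,f)$ such that, for all $b$, its expected number of mistakes is at most $Cb+A$. This must hold for every faulty behavior and every finite sequence of proposals and correct values that satisfies the assumption on $b$.*

Table 1: Notation

| Symbol | Meaning | Symbol | Meaning |
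|---|---|---|---|
| $n$ | Number of processes | $f$ | Bound on the number of faults |
| $H$ | Set of non-faulty processes | $b$ | Bound on inaccuracies of the best process in $H$ |
| $g$ | $\max(1,n-2f)$ | $\kappa$ | $n/g$ |

Both of our algorithms compute a binary *vote* at each process and then call a procedure `Decide`. If $n>2f$, the processes exchange their votes in one round and each decides on the majority, with missing votes and ties read as 0. If $n\le 2f$, each process decides on its own vote.

**Lemma 1** *(Votes) If fewer than $g/2$ non-faulty processes vote $1-v$, then all non-faulty processes decide $v$.*

**Proof:** If $n>2f$, each of them receives more than $n-f-g/2=n/2$ votes for $v$. Otherwise $g=1$, and all of them vote $v$. ■

## 3 The Cascade Algorithm

In this section, we present the algorithm that attains the optimal number of mistakes (Figure 1). Its parameters are $\epsilon\in(0,1/4]$ and a number of levels $m\ge2$. We set $\eta=\epsilon/8$. Each process keeps one weight vector per level. The processes make no attempt to agree on these vectors.

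```
var W[1..m][1..n]: W[k][j] = 1/(2n) for j ≠ i, and W[k][i] = 1/2 + 1/(2n);

for each iteration do
    z[0] := own proposal;

    // Step 1: Exchange and average forecasts, one round per level
    for k := 1 to m do
        send z[k-1] to all processes, including P_i;
        V[k][j] := value from P_j, for all j;   // 0 if missing or not in [0,1]
        z[k] := Σ_j W[k][j] * V[k][j];

    // Step 2: Combine the levels and decide
    z := (z[1] + ... + z[m]) / m;
    if z > 1/2 then vote := 1 else vote := 0;
    Decide(vote);

    // Step 3: Receive the correct value y and update the weights
    for k := 1 to m and j := 1 to n do
        e := |z[k] - y|;   e_j := |V[k][j] - y|;
        W[k][j] := W[k][j] * (1 + η (1 + 2εe) (e - e_j));
```
Figure 1: The Cascade Algorithm at $P_i$

In Step 1, a process computes $m$ *forecasts* in $[0,1]$. Level 1 averages the proposals, and each later level averages the forecasts of the level before it.

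In Step 2, the process averages its own $m$ forecasts and rounds the result.

In Step 3, weight moves towards the processes whose values were better than the average at that level. Since $y$ is binary, $e=\sum_j W[k][j]\,e_j$, so the update preserves the sum of the weights. Every factor is positive, and hence each $W[k]$ remains a probability vector.

An iteration takes at most $m+1$ rounds and $O(nm)$ arithmetic operations per process.

## 4 Accuracy Guarantees of the Cascade Algorithm

Fix a finite execution. For $i\in H$, let $z_i^k(t)$ be the level-$k$ forecast of $P_i$ in iteration $t$, and let $z_i(t)$ be its value of $z$ in Step 2. Let $\bar z(t)$ be the mean of $z_i(t)$ over $H$. We omit $t$ inside sums. Define
$$\ell(e)=e+\epsilon e^2,\qquad E_i^k=\sum_t \ell(|z_i^k-y|),\qquad L=(1+\epsilon)b+\frac{\ln 2n}{\eta}.$$

We first show that a forecast can differ substantially from a non-faulty forecast of the previous level only by having a smaller loss.

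**Lemma 2** *(One Level) Let $i,j\in H$ and $1\le k\le m$. Let $w$ and $w'$ be the initial and final values of $W[k][j]$ at $P_i$. Then*
$$E_i^k-E_j^{k-1}+\frac\epsilon2\sum_t\big(z_i^k-z_j^{k-1}\big)^2\le\frac1\eta\ln\frac{w'}{w}.$$

**Proof:** Since $P_j$ is non-faulty, $V[k][j]=z_j^{k-1}$. In each iteration the weight is multiplied by $1+\eta u$, where
$$u=(1+2\epsilon e)(e-e_j)=\ell(e)-\ell(e_j)+\epsilon(e-e_j)^2 .$$
We have $|u|\le2|e-e_j|$, so $|\eta u|\le 1/2$ and $\eta u^2\le(\epsilon/2)(e-e_j)^2$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$\frac1\eta\ln(1+\eta u)\ge \ell(e)-\ell(e_j)+\frac\epsilon2(e-e_j)^2 .$$
Finally, $|e-e_j|=|z_i^k-z_j^{k-1}|$ because $y$ is binary. Summing over the iterations gives the lemma. ■

Call an iteration *$\delta$-spread* if at least $g/2$ non-faulty processes have $|z_i-\bar z|>\delta$. The loss can decrease by at most $L$ from the first level to the last. The next lemma uses this to show that few iterations are spread when $m$ is large.

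**Lemma 3** *(Accurate Mean and Small Spread) In every execution:*

*(i) $\sum_t|\bar z-y|\le L+m/\eta$.*

*(ii) For every $\delta>0$, the number of $\delta$-spread iterations is at most $\dfrac{4\kappa}{\epsilon\delta^2}\left(\dfrac Lm+\dfrac1\eta\right)$.*

**Proof:** Apply Lemma 2 with $k=1$ and with $j$ the best non-faulty process. Since $E_j^0\le(1+\epsilon)b$ and $w'/w\le2n$, we get $E_i^1\le L$ for all $i\in H$. Applying it with $j=i$ gives $E_i^k\le E_i^{k-1}+(\ln2)/\eta$. Hence $E_i^k\le L+m/\eta$ for $1\le k\le m$. Now $|\bar z-y|$ is the average of $|z_i^k-y|$ over $i$ and $k$, and $e\le\ell(e)$. This proves (i).

For (ii), let $h=|H|$, and let $\bar E^k$ be the mean of $E_i^k$ over $H$. Write $\mathrm{Var}$ for the variance over a uniformly chosen member of $H$. We average Lemma 2 over all pairs $i,j\in H$.

For fixed $i$, the final weights sum to at most 1 over $j\in H$. By concavity of the logarithm, the average of $\ln(w'/w)$ is therefore at most $\ln(2n/h)$. For independent $X$ and $Y$, we have $\mathbb E(X-Y)^2\ge \mathrm{Var}X+\mathrm{Var}Y$. Thus
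$$\bar E^k-\bar E^{k-1}+\frac\epsilon2\sum_t\big(\mathrm{Var}\,z^k+\mathrm{Var}\,z^{k-1}\big)\le\frac1\eta\ln\frac{2n}h .$$
Sum this over $k=2,\dots,m$, and use $\bar E^1\le L$ and $\bar E^m\ge0$. Variance is convex, so $m\,\mathrm{Var}\,z\le\sum_{k=1}^m\mathrm{Var}\,z^k$. We obtain
$$\frac{\epsilon m}2\sum_t\mathrm{Var}\,z\le L+\frac m\eta\ln\frac{2n}h .$$
Since $h\le n$ and $h\ln(2n/h)\le n$, it follows that
$$\sum_t\sum_{i\in H}(z_i-\bar z)^2\le\frac{2n}\epsilon\left(\frac Lm+\frac1\eta\right).$$
Each $\delta$-spread iteration contributes at least $g\delta^2/2$ to the left side. ■

**Theorem 1** *(Accuracy for Any Number of Faults) Let $f<n$, $0<\epsilon\le1/4$ and $m=\lceil\kappa/\epsilon^4\rceil$. In every execution in which some non-faulty process is inaccurate at most $b$ times, the number of mistakes of the Cascade algorithm is at most*
$$(2+17\epsilon)\,b+O\!\left(\frac{\log n}{\epsilon}+\frac{\kappa}{\epsilon^5}\right).$$

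**Proof:** Suppose that an iteration is not $\epsilon$-spread and has $|\bar z-y|<1/2-\epsilon$. Then fewer than $g/2$ non-faulty processes vote incorrectly, and by Lemma 1 there is no mistake. Lemma 3 bounds the number of remaining iterations by
$$\frac{L+m/\eta}{1/2-\epsilon}+4\epsilon L+\frac{32\kappa}{\epsilon^4}\le(2+12\epsilon)L+O(\kappa/\epsilon^5).$$
The theorem follows from $(2+12\epsilon)(1+\epsilon)\le2+17\epsilon$. ■

No deterministic algorithm has a coefficient of $b$ below 2, even without faults [LW94]. To see this, let two processes always propose opposite values, and let the feedback always contradict the decision of $P_1$. Note also that if $\epsilon$ is fixed and $f/n$ is at most a constant below $1/2$, then Theorem 1 gives $O(b+\log n)$ mistakes with a constant number of rounds per iteration.

## 5 Lower Bounds

The bounds in this section hold for algorithms with private and common coins and with messages of any size. The faulty set, the proposals and the correct values are fixed in advance. We choose them at random, and an averaging argument then gives a fixed choice. We begin with a standard bound.

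**Lemma 4** *(No Faults) Every algorithm can be forced to make $(b+\lfloor\log_2n\rfloor)/2$ mistakes in expectation, even without faults. In particular, its ratio is at least $1/2$.*

**Proof:** Let the correct values be independent fair bits, so that each iteration is a mistake with probability at least $1/2$. In iteration $t\le\lfloor\log_2n\rfloor$, process $P_i$ proposes the $t$-th least significant bit of $i-1$. Some process is accurate in all these iterations. Add $b$ iterations in which everyone proposes 0. ■

### 5.1 A Tree of Executions

If $f=0$ or $n=2$, then $\kappa\le2$, and Theorems 2 and 3 below follow from Lemma 4. Otherwise, let
$$f'=\min(f,\lceil n/2\rceil-1),\qquad g'=n-2f',\qquad d=\lceil f'/g'\rceil .$$
Then $\kappa\le 2n/g'\le6d$. Partition the processes into $2d-1$ *blocks* $B_1,\dots,B_{2d-1}$ of size $g'$ and two *cores* $X_0,X_1$ of size $f'-(d-1)g'\ge1$.

A *label* is a pair $(\sigma,I)$, where $\sigma\in\{0,1\}$ and $I$ is a $d$-element subset of $\{1,\dots,2d-1\}$. Starting from a labelled root, build a $d$-regular tree as follows. A vertex labelled $(\sigma,I)$ has one edge of *index* $a$ for each $a\in I$. This edge leads to a vertex labelled $(1-\sigma,\,I^c\cup\{a\})$. The rule is symmetric between the two endpoints.

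Place a copy of $X_\sigma$ on each vertex labelled $(\sigma,I)$, and a copy of $B_a$ on each edge of index $a$. The *team* of a vertex consists of its core and the blocks on its edges. It has $n-f'$ members. Link two copies whenever they belong to a common team.

The two teams at the ends of an edge together contain exactly one copy of each process. Hence every copy is linked to at most one copy of each process, and it can run the given algorithm. A core copy hears nothing from the processes outside its team. All copies receive the same feedback and the same common coins.

**Lemma 5** *(Simulation) Fix proposals for all copies and a sequence of correct values. The team of any vertex behaves exactly as the non-faulty processes do against some strategy of $f'$ faulty processes in the real system.*

**Proof:** Let the processes in this team be non-faulty. The other $f'$ processes jointly simulate all remaining copies, of which only finitely many matter in a finite execution. They send each non-faulty process the messages that its copy would receive on its links. ■

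We choose the label of the root uniformly at random and let its team be $H$. We use the following symmetry. Condition on the root having an edge of index $a$. Call the endpoints of this edge $u_0$ and $u_1$, where $u_\sigma$ carries the core $X_\sigma$. Each labelling of $(u_0,u_1)$ arises from exactly two root labels. Therefore:

$(\ast)$ The root is $u_\sigma$ for a fair bit $\sigma$ that is independent of the labelled tree as seen from the edge.

### 5.2 Number of Mistakes

A block on an edge belongs to two teams and cannot tell which of them is real. The faulty processes can exploit this once for each block.

**Theorem 2** *(Cost of Faults) Every algorithm can be forced to make $\kappa/12$ mistakes in expectation, even when some non-faulty process is always accurate.*

**Proof:** Run $2d-1$ iterations with independent fair values $y(t)$. Blocks always propose 0. Let $s_t(v)$ be the parity of the number of edges of index $t$ on the path from the root to $v$. In iteration $t$, the core at $v$ proposes $y(t)\oplus s_t(v)$. The core at the root is always accurate.

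Condition on the root having an edge of index $a$, and view the tree from this edge. For $t<a$, the function $s_t$ is the same whether the root is $u_0$ or $u_1$. The proposals in iteration $a$ depend on $y(a)$ and $\sigma$ only through $y(a)\oplus\sigma$. By $(\ast)$, the value $y(a)$ is thus independent of everything that the block on this edge sees before it decides in iteration $a$.

This block is non-faulty, so iteration $a$ is a mistake with conditional probability at least $1/2$. The root has $d$ edges, with distinct indices. The expected number of mistakes is therefore at least $d/2\ge\kappa/12$. ■

Combining Theorem 1 with Lemma 4 and Theorem 2 gives our first characterization.

**Corollary 1** *(Optimal Number of Mistakes) For all $n\ge2$, $0\le f<n$ and $b\ge0$, the optimal worst-case number of mistakes is $\Theta(b+\log n+\kappa)$. This holds for deterministic algorithms and, in expectation, for randomized ones.*

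### 5.3 Number of Rounds

We now show that the attack can be repeated forever if iterations are short.

**Theorem 3** *(Cost of Few Rounds) An algorithm that decides within $r\ge1$ rounds of receiving the proposals has ratio at least $\kappa^{1/r}/(96r)$. This holds even if any finite number of extra rounds is allowed between iterations.*

**Proof:** Let $\beta=d^{1/r}$. Since $\kappa\le6d$, it suffices to show that the ratio is at least $\beta/(16r)$. By Lemma 4 we may assume $\beta\ge2r$.

*A Markov chain.* The following is a random version of the cluster tree of [KMW16]. A *type* is a word over $\{0,\dots,r-1\}$ in which no letter $j$ directly follows the letter $j-1$. For $0\le j\le r$, *move $j$* acts on a type as follows:

- If the last letter is $j-1$, it deletes that letter.
- Otherwise, if $j<r$, it appends $j$.
- Otherwise, it does nothing.

A *step* applies move $j$ with probability $\beta^j/(2d)$, and does nothing with the remaining probability. This is well defined, since $\sum_{j=0}^r\beta^j\le2\beta^r=2d$.

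A step takes a type $w$ to a type $wj$ with probability $\beta^j/(2d)$, and back with probability $\beta^{j+1}/(2d)$. The chain is therefore reversible with respect to $\pi(w)\propto\beta^{-|w|}$. There are at most $r^s$ types of length $s$, so the empty word $\varnothing$ has
$$\pi(\varnothing)\ge1-r/\beta\ge1/2 .$$

*Claim.* Apply the same sequence of at most $r-1$ steps to $\varnothing$ and to the one-letter word $0$. Then every step changes the parity of both lengths or of neither.

We show by induction that after $s$ steps the two words have the form $\alpha w$ and $\alpha'w$, where all letters of $\alpha$ and $\alpha'$ are at most $s$. This holds for $s=0$. Let $s\le r-2$, and let the next step apply move $j$.

- If $w$ is nonempty, the move acts identically on the common suffix.
- If $w$ is empty and $j\le s+1$, then $j<r$. Each word gains or loses one letter, and all letters remain at most $s+1$.
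- If $w$ is empty and $j\ge s+2$, then neither word ends in $j-1$. Either both gain the suffix $j$ or both are unchanged.

This proves the claim.

*The inputs.* Independently in each iteration, draw a fair value $y$ and draw the type of the root from $\pi$. Give every other vertex a type by applying an independent step to the type of its parent. The core at a vertex of type $w$ proposes $y\oplus(|w|\bmod2)$. Blocks propose 0.

The core at the root is inaccurate with probability at most $1-\pi(\varnothing)\le r/\beta$. By reversibility, the law of the types does not depend on which vertex is the root. Hence the bit $\sigma$ in $(\ast)$ is independent of the types, the correct values and the entire execution as seen from the edge.

*One edge.* Fix an iteration, and condition on the root having an edge of index $a$. Compare two cases:

1. $(u_0,u_1)$ have types $(\varnothing,0)$, and the correct value is $y$.
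2. $(u_0,u_1)$ have types $(0,\varnothing)$, and the correct value is $1-y$.

Each of these pairs of types has probability $\pi(\varnothing)/(2d)$. Couple the two cases by using the same past, the same coins and the same steps on all other edges, directed away from $\{u_0,u_1\}$. By the claim, all cores within distance $r-1$ of $\{u_0,u_1\}$ make the same proposals in both cases. A core at distance $s$ from $\{u_0,u_1\}$ is $s+1$ links away from the block on the edge. So the first process of this block makes the same decision in both cases, and it is wrong in exactly one of them.

*All edges.* Let $A_a$ be the event that the root has type $\varnothing$, that it has an edge of index $a$ leading to a vertex of type $0$, and that the first process of the block on this edge decides incorrectly. Given that the root has an edge of index $a$, the coupling and the independence of $\sigma$ show that $A_a$ has probability $\frac12\cdot\pi(\varnothing)/(2d)$. The root has $d$ edges, so $\sum_a\Pr[A_a]=\pi(\varnothing)/4$. The steps on different edges are independent, so
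$$\sum_{a<a'}\Pr[A_a\cap A_{a'}]\le\binom d2\frac{\pi(\varnothing)}{4d^2}\le\frac{\pi(\varnothing)}8 .$$
By inclusion-exclusion, the iteration is a mistake with probability at least $\pi(\varnothing)/8\ge1/16$.

Over $T$ iterations, an algorithm with ratio $C$ must therefore satisfy $T/16\le C\,Tr/\beta+A$. Letting $T\to\infty$ gives $C\ge\beta/(16r)$. ■

## 6 The Stake Algorithm

Theorem 3 shows that a constant ratio needs $\Omega(\log\kappa/\log\log\kappa)$ rounds, whereas the Cascade algorithm uses $\Theta(\kappa)$. The algorithm in Figure 2 closes this gap. It has $p\ge1$ phases per iteration and uses
$$K=\max\big(1,(2\kappa)^{2/p}/p\big),\qquad\gamma=\frac1{3(K+6)} .$$

In this section, a *team* of $P_i$ is any set $S$ of processes that contains $P_i$. Each team is a candidate for $H$ and has a weight $\mu(S)$ at $P_i$. In each iteration it also has an *opinion* $x(S)$ and a *stake* $s(S)$, and it is either active or inactive. For an active team $S$, the set $R(S)$ of its *rivals* consists of the currently active teams of $P_i$ with the opposite opinion. An inactive team has no rivals. All these quantities are local to $P_i$, and we add the subscript $i$ when needed.

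To *pool* a quantity $q$, every process sends its values $q(S)$ to everyone. Then $P_i$ sets $\hat q(S)$ to the sum of the values for $S$ received from the members of $S$, reading missing or negative values as 0. This takes one round. We rely on only two properties of pooling. First, $\hat q(S)\ge q_i(S)$ at $P_i$ for every team $S$. Second, $\hat q(H)=\sum_{j\in H}q_j(H)$ at every non-faulty process.

```
var μ(S) := 2^(1-n) for every team S of P_i;

for each iteration do
    // Step 1: Form the opinions
    exchange proposals;   // a missing or invalid proposal is read as 0
    give P_j weight 2^(-number of incorrect proposals received from P_j earlier);
    for all S: x(S) := weighted majority of the proposals from S (ties give 0);
               s(S) := 0;  make S active;

    // Step 2: Match stakes between rivals; each line is executed for all S
    for phase := 1 to p do
        a(S) := μ(R(S));                                            pool a;
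        q(S) := Σ_{S' in R(S)} K μ(S') / â(S');                     pool q;
        c(S) := 1 / max(1, q̂(S));
        s(S) += Σ_{S' in R(S)} K μ(S') (c(S')/â(S) + c(S)/â(S'));   pool s;
        if ŝ(S) ≥ 1 or q̂(S) > 1 then make S inactive;

    // Step 3: Vote and decide
    if μ(active teams with opinion v) ≥ 1/κ for some v
        then vote := v                                           // strong vote
        else vote := some v with μ(teams with opinion v) ≥ 1/2;  // weak vote
    Decide(vote);

    // Step 4: Receive the correct value y and settle the stakes
    if the vote was weak and vote ≠ y then
        for all active S with x(S) = y:  s(S) += 4/g;
        for all S with x(S) ≠ y:
            s(S) += (4/g) μ(active teams with opinion y) / μ(teams with opinion 1-y);
    for all S: if x(S) = y then μ(S) *= 1 + γ s(S) else μ(S) *= 1 - γ s(S);
```
Figure 2: The Stake Algorithm at $P_i$

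In Step 2, a team offers a total stake of $K$ to its rivals, in proportion to their weights. It accepts at most one unit of the offers made to it. This follows the requests and responses of [BCS17]. The divisions are well defined as long as the weights are positive, because a team with a rival has $\hat a(S)\ge a(S)>0$.

In Step 4, the teams with the correct opinion win weight from the others. We will show that $H$ wins a noticeable stake whenever the system errs against its opinion, and loses a bounded stake when its opinion is wrong.

All non-faulty processes have the same $x(H)$, the same pooled values for $H$, and hence the same view of whether $H$ is active. Let $Z=\sum_{i\in H}s_i(H)$.

**Lemma 6** *(Bounded Stakes) At every non-faulty process, $\mu$ remains a positive probability vector and $s(S)\le K+6$ for all $S$. If $x(H)\ne y$, then $Z\le K+10$ at the end of the iteration.*

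**Proof:** In a phase in which $S$ has rivals, $s(S)$ grows by at most
$$K\,a(S)/\hat a(S)+c(S)\,q(S).$$
By the first property of pooling, this is at most $K+1$. By the second, the sum of these increases over $H$ is also at most $K+1$ when $S=H$. A team that is active at the start of a phase has pooled stake below 1. Hence $s(S)\le K+2$ and $Z\le K+2$ after Step 2.

Step 4 adds at most $4/g\le4$ to the stake of a team with opinion $y$. It adds at most $(4/g)(2/\kappa)=8/n\le4$ to the stake of any other team. This gives both bounds. Since $\gamma s(S)\le1/3$, the weights stay positive.

In Step 2, a pair of rivals $S,S'$ adds equal amounts to $\mu(S)s(S)$ and $\mu(S')s(S')$. Step 4 also adds equal amounts to the sums of $\mu(S)s(S)$ over the two opinions. These two sums are therefore equal, and the update preserves the total weight. ■

**Lemma 7** *(Mistakes Are Compensated) If an iteration is a mistake and $x(H)=y$, then $Z\ge1$ at its end.*

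**Proof:** Suppose that $H$ becomes inactive in some phase. Then either $\hat s(H)\ge1$, or $\hat q(H)>1$ and the phase increased $Z$ by at least $c(H)\hat q(H)=1$. In both cases $Z\ge1$.

Now suppose that $H$ stays active, so that $Z<1$ after Step 2. Let $a_k$ be the value of $\sum_{i\in H}\mu_i(R_i(H))$ at the start of phase $k$, and let $a_{p+1}$ be its value after the last phase. Then $n\ge a_1\ge\dots\ge a_{p+1}$. We claim that $a_{p+1}\le g/(4\kappa)$, and we may assume $a_{p+1}>0$.

A rival $S'$ that is still active at $P_i$ after phase $k$ had $c(S')=1$ at $P_i$ in that phase. So phase $k$ increased $Z$ by at least $Ka_{k+1}/a_k$. Hence $\sum_{k=1}^p a_{k+1}/a_k<1/K$. By the inequality of arithmetic and geometric means,
$$a_{p+1}\le\frac n{(Kp)^p}\le\frac n{4\kappa^2}=\frac g{4\kappa}.$$

Each incorrect strong vote in $H$ contributes at least $1/\kappa$ to $a_{p+1}$, so there are at most $g/4$ such votes. By Lemma 1, at least $g/2$ votes in $H$ are incorrect. At least $g/4$ of them are therefore weak, and each of these adds $4/g$ to $Z$ in Step 4. ■

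**Theorem 4** *(Accuracy with Few Rounds) For all $f<n$ and $p\ge1$, the Stake algorithm uses at most $3p+2$ rounds per iteration, with computation and message size exponential in $n$. If some non-faulty process is inaccurate at most $b$ times, its number of mistakes is at most*
$$3(2K+21)(b+\log_2n)+4(K+6)n^2 .$$

**Proof:** Let $b'$ be the number of iterations with $x(H)\ne y$. Each of them multiplies the total Step 1 weight of the members of $H$ by at most $3/4$. Hence $2^{-b}\le n(3/4)^{b'}$, and $b'\le3(b+\log_2n)$.

For $i\in H$, the weight $\mu_i(H)$ starts at $2^{1-n}$ and never exceeds 1. For $0\le u\le1/3$, we have $\ln(1+u)\ge2u/3$ and $\ln(1-u)\ge-4u/3$. Therefore
$$\sum_{t:\,x(H)=y}s_i(H)\le2\sum_{t:\,x(H)\ne y}s_i(H)+\frac{3n\ln2}{2\gamma}.$$
The last term is at most $4(K+6)n$. Summing over $i\in H$ and using Lemma 6 gives
$$\sum_{t:\,x(H)=y}Z\le2(K+10)b'+4(K+6)n^2 .$$
By Lemma 7, this bounds the number of mistakes with $x(H)=y$. There are at most $b'$ other mistakes. ■

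If $p^p\ge4\kappa^2$, then $K=1$ and the ratio is at most 69. Conversely, by Theorem 3, ratio $C$ requires $(96Cr)^r\ge\kappa$. This gives our second characterization.

**Corollary 2** *(Optimal Number of Rounds) Fix $C\ge69$, and allow unrestricted computation and message size. As $\kappa\to\infty$, the least number of rounds per iteration with which ratio $C$ can be achieved is $\Theta(\log\kappa/\log\log\kappa)$. In particular, it is $\Theta(\log n/\log\log n)$ whenever $f\ge(n-1)/2$.*

## 7 Agreement Guarantees

This section considers violations of agreement separately from other mistakes. If $n\ge3f+1$, the processes can run standard BA on the decisions of either algorithm. Agreement then always holds, and by validity the number of mistakes does not increase.

Say that a deterministic algorithm has a *finite mistake bound* if, for every $b$, it makes at most some number $F(b)<\infty$ of mistakes. For $3\le n\le3f$, such an algorithm cannot always agree. Among the finite fault-free executions in which everyone is accurate, take one with the most mistakes. If there is no fault in the next iteration and all processes propose $v$, then all must decide $v$. If that iteration also guaranteed agreement, it would solve weak Byzantine agreement, which is impossible for $3\le n\le3f$ [Lam83, FLM86].

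With somewhat more faults, the violations of agreement alone grow linearly in $b$.

**Theorem 5** *(Unavoidable Disagreement) There is an absolute constant $c>0$ with the following property. Let $n\ge5$ and $f\ge2\lceil n/5\rceil$. For every $b$, every deterministic algorithm with a finite mistake bound has an execution with at least $cb$ violations of agreement in which each non-faulty process is inaccurate at most $b$ times.*

**Proof:** Use the construction of Section 5.1 with $d=3$, empty cores and five nonempty blocks of size at most $\lceil n/5\rceil$. Each team omits at most $f$ processes. With $\sigma$ dropped, the labels and their edges form the Petersen graph. Lemma 5 holds, with the same proof, when the tree is replaced by any finite cover of this graph.

By [AL06], every connected graph with more edges than vertices has arbitrarily large covers with edge expansion at least some fixed $\xi>0$. That is, each set $U$ of at most half the vertices has at least $\xi|U|$ outgoing edges. Take such a cover with $N$ vertices. Choose $N$ so large that, in each of the first $b+3F(b)+1$ iterations, the proposals on one edge can affect the decisions in at most $N/3$ teams. We construct iterations of two kinds.

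Suppose that, for some $v$, giving all copies the proposal $v$ leads to a decision $1-v$ in at least $N/3$ teams. Then use these proposals, with correct value $v$. This is an iteration of the first kind.

Otherwise, change the proposals from all 0 to all 1, one edge at a time. Let $U$ be the set of teams that unanimously decide 1. Its size goes from below $N/3$ to above $2N/3$, so at some point it lies in $[N/3,2N/3]$. Use those proposals, with correct value 0. At least $\xi N/3$ edges leave $U$. The team at the outer end of such an edge contains a block that decides 1, but it is not in $U$. Hence at least $\xi N/9$ teams violate agreement. This is an iteration of the second kind.

Stop after $b$ iterations of the second kind. No copy is inaccurate more than $b$ times, so no team makes more than $F(b)$ mistakes. There are therefore at most $3F(b)$ iterations of the first kind, and the construction ends in time. By averaging, some team violates agreement at least $\xi b/9$ times. ■

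A common coin in the sense of [Rab83] avoids this lower bound. Suppose that after Step 1 of the Cascade algorithm, all processes receive a common value $\theta$. It is uniform on $[\epsilon,1-\epsilon]$, and independent of $y(t)$ and of the execution so far. Each process now votes 1 exactly when $z>\theta$.

**Theorem 6** *(Agreement with a Common Coin) Let $f<n$, $0<\epsilon\le1/4$ and $m=\lceil\kappa/\epsilon^6\rceil$. Suppose that, with probability 1, some non-faulty process is inaccurate at most $b$ times. In expectation, the Cascade algorithm with this coin makes at most $(1+O(\epsilon))b+O_\epsilon(\log n+\kappa)$ mistakes and violates agreement at most $O(\epsilon b)+O_\epsilon(\log n+\kappa)$ times.*

**Proof:** Lemma 3 does not depend on the votes. With $\delta=\epsilon^2$, it shows that at most $4\epsilon L+32\kappa/\epsilon^6$ iterations are $\delta$-spread. Consider any other iteration just before $\theta$ is drawn, and let $e=|\bar z-y|$. By symmetry, assume $y=0$. By Lemma 1, all non-faulty processes decide 0 if $\theta\ge e+\delta$, and all decide 1 if $\theta<e-\delta$.

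If $e+\delta\le\epsilon$, there is no mistake. Otherwise $e>3\epsilon/4$, so $\delta\le2\epsilon e$. A mistake then has probability at most $(e+\delta-\epsilon)/(1-2\epsilon)\le(1+4\epsilon)e$. A violation of agreement has probability at most $2\delta/(1-2\epsilon)\le8\epsilon e$. Summing over the iterations and applying Lemma 3(i) gives both bounds. ■

## 8 Conclusion and Future Work

We have shown that the optimal number of mistakes in synchronous Byzantine agreement with feedback, without signatures, is $\Theta(b+\log n+\kappa)$ for every number of faults. One third remains the limit for deterministic agreement in every iteration. The number of mistakes, however, changes in order only as the fraction of faults approaches one half, and the extra cost is an additive $O(n)$. We have also shown that a constant ratio takes $\Theta(\log\kappa/\log\log\kappa)$ rounds per iteration when computation and message size are unrestricted.

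Our two upper bounds come from different algorithms. We do not know whether a single algorithm attains both the optimal additive term and the optimal number of rounds, or whether the latter is possible in polynomial time. The attacks in Section 5 simulate many copies of the system, so computationally bounded faulty processes may be weaker. Finally, it is open whether Theorem 5 extends to fault fractions between one third and two fifths.
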